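# ℓ₁ Representer Theorems in Several Variables: n + o(n) Features Suffice, n + O(1) Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an ℓ₁ regularized problem in an infinite dimensional feature space can be reduced, exactly, by looking only at the $n$ inputs. The features are continuous functions on $[0,1]^d$, rich enough to interpolate any data. Our results are: a. An explicit feature space, in every dimension, in which a single set of $n+o(n)$ features carries all solutions for all responses, convex losses and penalty levels; b. A proof that for $d\ge2$ no feature space achieves $n+O(1)$, although the excess obeys no universal rate of divergence; and c. A proof that non-countability is essential: countable feature spaces need at least $(d+1)n/2$ features for even $n$, and in the plane their optimum is $2n-O(\log n)$.

## 1 Introduction

Consider observations $(x_i,y_i)_{i=1}^n$ with distinct inputs in $Q=[0,1]^d$, and a family $\mathcal D$ of features on $Q$ that is closed under change of sign. Following Rosset et al. (2007), ℓ₁ regularization over $\mathcal D$ is a problem about positive measures:

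$$\min_{P\ge0}\ \sum_i L\Big(y_i,\int_{\mathcal D}\psi(x_i)\,dP(\psi)\Big)+\lambda P(\mathcal D),\tag{1}$$

where $L$ is a finite non-negative convex loss and $\lambda>0$.

Under ℓ₂ regularization, the inputs determine $n$ functions whose span contains the solution for every response (Kimeldorf and Wahba 1971). Problem (1) has a solution with at most $n+1$ features (Rosset et al. 2007; see Boyer et al. 2019 for general results of this kind). However, those features depend on $y$ and $\lambda$, and finding them means searching all of $\mathcal D$.

Rosset et al. (2007, Section 5.1), building on Mammen and van de Geer (1997), point out an exception, and compare it to the ℓ₂ case:

> For univariate splines of order one or two, the inputs alone determine $n+O(1)$ features that carry the whole regularization path.

Song et al. (2013) characterize the kernels whose sections at the data points suffice for ℓ₁ regularization, and verify their condition for the univariate exponential and Brownian bridge kernels. Lin et al. (2019) and Wang et al. (2026) extend this framework. In several variables the familiar reductions are larger. Additive splines use $dn$ knots and cannot interpolate arbitrary data, while tensor products use on the order of $n^d$ (Fang et al. 2021). We are thus led to two questions, in which we are free to design the feature space:

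1. Can an interpolating feature space in $d$ variables be reduced to about one feature per observation?
2. Can it be reduced to $n+O(1)$ features, as on the line?

Section 2 defines the count. In Section 3 we answer the first question positively, for every $d$. In Section 4 we answer the second negatively for $d\ge2$. No kernel structure is assumed there, and the chosen features may depend on the sample in any way. Section 5 treats countable feature spaces, for which even the first answer is negative.

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $B(a,r)$ for its closed balls. A *sample* is a finite set $X\subset Q$. The *column* of a feature is its restriction to $X$, and $K_X\subset\mathbb R^X$ is the convex hull of all columns. For $c\in\mathbb R^X$ we put $c(f)=\sum_xc_xf(x)$.

**Remark:** A *feature space* will always be a compact set $\mathcal D=-\mathcal D$ in $C(Q)$ whose columns span $\mathbb R^X$ for every sample. Continuity matters, since without it one could transport a univariate example by a bijection of $Q$ with an interval.

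## 2 Candidate sets

Let $m(c)=\max_{\psi\in\mathcal D}c(\psi)$, which is positive for $c\ne0$. A feature *wins* $c$ if it attains this maximum. With squared loss, the winners of $y$ are the features that a path-following algorithm may select first.

**Definition 1.** A set $A\subset\mathcal D$ is a *candidate set* for $X$ if, for almost every $c\in\mathbb R^X$, all winners of $c$ lie in $\pm A$. Let $N(X)$ be the least size of a candidate set, and put
$$N(n)=\sup_{|X|=n}N(X),\qquad E(n)=\sup_{|X|\le n}\big(N(X)-|X|\big).$$

**Proposition 1.** *If $A$ is a finite candidate set, then $K_X$ is the convex hull of the columns of $\pm A$, and (1) has a solution supported on $\pm A$ for all $L,y,\lambda$. A feature belongs to the support of some solution, for some $L,y,\lambda$, if and only if it wins some $c\neq0$.*

*Proof.* The two hulls have the same support function on a dense set, so they coincide. Any measure can therefore be moved to $\pm A$ without changing its mass or fitted values.

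A measure is optimal exactly when some negative subgradient $c$ of the loss at its fitted values has $m(c)\le\lambda$, with $c(\psi)=\lambda$ on the support. So features in the support are winners. Conversely, if $\psi$ wins $c\ne0$, the unit mass at $\psi$ is optimal for half the squared loss, $y=c+\psi|_X$ and $\lambda=m(c)$. ∎

Hence $N(X)\ge|X|$, and a set that supports all solutions is a candidate set. For $d=1$ the features $\pm e^{-|x-a|}$ of Song et al. (2013) give $E(n)=0$. Indeed $u(a)=c(e^{-|\cdot-a|})$ satisfies $u''=u$ between the data points and decays beyond them, so $|u|$ is maximal only on $X$.

## 3 A feature space with n + o(n) candidates

**Theorem 1.** *Let $d\ge1$.*

*(a) There is a feature space with dense span in $C(Q)$ and $E(n)=o(n)$.*

*(b) For every sequence $\omega_n\to\infty$ there is a feature space with dense span and $E(n)\le\omega_n$ for infinitely many $n$.*

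*In both cases the candidate sets can be chosen to support every solution of (1).*

We combine a continuum of multilevel bumps, similar to the multiscale kernels of Opfer (2006), with countably many grid features. The grid features prevent a bump centered away from the data from ever winning. They can themselves win only near many data points.

### 3.1 Construction

For $j\ge0$ let $Z_j=2^{-j}\mathbb Z^d\cap Q$, and for $z\in Z_j$ define the hat function
$$b_{j,z}(x)=\prod_{l=1}^d(1-2^j|x_l-z_l|)_+ .$$
The hats of level $j$ are $d2^j$-Lipschitz and sum to one. Their spans $V_j$ are nested, and the coefficients of $f\in V_j$ are its values on $Z_j$. Put $\theta(t)=\min\{1,(5-t)_+\}$ and
$$k_{j,a}=\sum_{z\in Z_j}\theta(2^j|z-a|)\,b_{j,z}\qquad(a\in Q).$$
Then $k_{j,a}=1$ on $B(a,3\cdot2^{-j})$, and $k_{j,a}(x)=0$ for $|x-a|\ge6\cdot2^{-j}$. In particular $0\le k_{j+1,a}\le k_{j,a}\le1$.

Take positive, non-increasing, summable weights $w_j$ whose tails $R_j=\sum_{i\ge j}w_i$ satisfy $w_j\le R_j/4$. Let $H=600\cdot11^d$, and let $F_{j,a}=\sum_{i<j}w_ik_{i,a}$ for $0\le j\le\infty$. The feature space consists of the following functions and their negatives:

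- the *point features* $F_{\infty,a}$, for $a\in Q$;
- the *grid features* $F_{j,z}\pm Hw_jb_{j,z}$, for $j\ge0$ and $z\in Z_j$.

It is compact, because $F_{\infty,a}$ is continuous in $a$ and the grid features of level $j$ lie within $R_j+Hw_j$ of point features. Its span contains all hats, so it is dense.

### 3.2 Which features can win

Fix a sample $X$ and a non-zero $c\in\mathbb R^X$. Define the slack $v_j(a)=m(c)-c(F_{j,a})$. Then
$$v_0=m(c),\qquad v_{j+1}(a)=v_j(a)-w_jc(k_{j,a}),\qquad v_\infty\ge0,\qquad Hw_j|c(b_{j,z})|\le v_j(z).\tag{2}$$
A grid feature at $(j,z)$ wins exactly when the last inequality is tight.

**Lemma 1.** *For finite $j$ the function $v_j$ is positive, and*

*(i) $v_j(a')\le e^{2^j|a-a'|}v_j(a)$;*

*(ii) $\sum_{z:\,|z-a|\le5\cdot2^{-j}}w_j|c(b_{j,z})|\le v_j(a)/4$;*

*(iii) $3/4\le v_{j+1}(a)/v_j(a)\le5/4$.*

*Proof.* Positivity and (i) hold for $j=0$. Assume them for $j$. The sum in (ii) has at most $11^d$ terms, each at most $e^5v_j(a)/H$ by (2). This gives (ii), and hence (iii). Since $\theta$ is 1-Lipschitz, (i) and (ii) give
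$$\limsup_{a'\to a}\frac{|v_{j+1}(a')-v_{j+1}(a)|}{|a'-a|}\le\tfrac54\,2^jv_j(a)\le2^{j+1}v_{j+1}(a).$$
Integrating the derivative of $\log v_{j+1}$ along a segment gives (i) for $j+1$. ∎

If $a\notin X$, then $k_{j,a}$ vanishes on $X$ for large $j$, so $v_\infty(a)=v_j(a)>0$. Therefore *only the point features centered in $X$ can win*. Since $-\psi$ wins $c$ exactly when $\psi$ wins $-c$, it remains to count the winning grid features. Put
$$\Lambda=6\cdot2^{2H},\qquad \eta=\frac{e^{-\Lambda}}{2H(2\Lambda+1)^d}.$$
Call $(j,z)$ *charged* if $w_jc(b_{j,z})\ge\eta\,v_j(z)$ for some non-zero $c\in\mathbb R^X$. This is a one-sided condition.

**Lemma 2.** *If $j\ge2H$ and a grid feature at $(j,z)$ wins some $c\ne0$, then there is a charged pair $(j,z')$ with $|z'-z|\le\Lambda2^{-j}$.*

*Proof.* Scale $c$ so that $v_j(z)=1$. Then $w_jc(b_{j,z})=\pm1/H$. For the plus sign take $z'=z$. For the minus sign, observe that
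$$0<v_{j-2H}(z)=1+\sum_{i=j-2H}^{j-1}w_ic(k_{i,z}).$$
As $w_j\le w_i$, one of these $i$ has $w_jc(k_{i,z})\ge-1/(2H)$. So $f=k_{i,z}-b_{j,z}$ satisfies $w_jc(f)\ge1/(2H)$. It is a combination, with coefficients in $[0,1]$, of at most $(2\Lambda+1)^d$ hats of level $j$ centered within $\Lambda2^{-j}$ of $z$. By Lemma 1(i), one of them is charged. ∎

The next estimate bounds the charge that a few points can supply. Its proof is in Appendix A.

**Lemma 3.** *For every $M$ there is a constant $C_M$, depending only on $M$ and $d$, such that*
$$c(b_{j,z})\le C_M\,v_j(z)/R_j$$
*whenever $B(z,2^{1-j})$ contains at most $M$ points of $X$.*

*Proof (of Theorem 1(b)).* We build the weights in blocks, starting from $R_0=1$ and $J_1=0$. Given $J_t$, choose $n_t$ larger than its predecessors, with $\omega_{n_t}$ at least the number of grid features of level below $\max(J_t,2H)$. Choose $0<\delta_t\le1/4$, no larger than its predecessors, with $\delta_tC_{n_t}<\eta$. Put $J_{t+1}=J_t+\lceil1/\delta_t\rceil$, and set $w_j=\delta_tR_j$ and $R_{j+1}=R_j-w_j$ for $J_t\le j<J_{t+1}$.

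Each block divides $R$ by at least $e$. So the $R_j$ are the tails of the $w_j$, and the weights are admissible. If $|X|\le n_t$, Lemma 3 shows that no pair of level $j\ge J_t$ is charged. Lemma 2 then gives $E(n_t)\le\omega_{n_t}$. ∎

### 3.3 Counting the charged pairs

For part (a) take $w_j=1/((j+4)(j+5))$, so that $R_j=1/(j+4)$. Then $w_j/R_j\to0$ and $w_{j+1}/w_j\to1$. We show that one tight cluster, however many points it has, cannot charge a pair.

**Lemma 4.** *There is an integer $s=s(d)$ with the following property. For every $M$ there is $J$ such that, if $j\ge J$ and $(j,z)$ is charged, then for every $a\in Q$ the set*
$$G=B(z,4\cdot2^{-j})\setminus B(a,2^{-j-s})$$
*contains more than $M$ points of $X$.*

*Proof.* Choose $l\ge3$ and then $s>l$ so that
$$\tfrac52de^3(5/8)^l\le\eta/4,\qquad (s-l)\eta/8>e^3(5/4)^l.$$
Suppose that $v_j(z)=1$ and $w_jc(b)\ge\eta$ for $b=b_{j,z}$, but $|X\cap G|\le M$.

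For $j\le i\le j+s$, call $\zeta\in Z_i$ *free* if $B(\zeta,2^{1-i})\subset G$. Let $f$ be a combination, with coefficients in $[0,1]$, of hats at free nodes of one level. Lemmas 1 and 3 give $w_jc(f)\le C(M,d)\,w_j/R_j$. Take $J$ so large that for $j\ge J$,
$$w_jc(f)\le\eta/4\ \text{ for all such }f,\qquad w_j\le2w_{j+s}.\tag{3}$$
If $|a-z|>3\cdot2^{-j}$, then $z$ is free at level $j$, contrary to (3). So $|a-z|\le3\cdot2^{-j}$. Put $i=j+l$, and note that $v_i(a)\le e^3(5/4)^l$. With $\theta_\zeta=\theta(2^i|\zeta-a|)$, write
$$b=\sum_{\zeta\in Z_i} b(\zeta)(1-\theta_\zeta)b_{i,\zeta}+\sum_{\zeta\in Z_i}\big(b(\zeta)-b(a)\big)\theta_\zeta b_{i,\zeta}+b(a)k_{i,a}.$$
Apply $w_jc$. The first sum involves only free nodes, so it contributes at most $\eta/4$. The second has coefficients of size at most $5d2^{-l}$. By Lemma 1(ii) it contributes at most $2\cdot5d2^{-l}v_i(a)/4\le\eta/4$. Since $0\le b(a)\le1$, we get $w_jc(k_{i,a})\ge\eta/2$.

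For $i<i'\le j+s$, the function $k_{i,a}-k_{i',a}\in V_{i'}$ has coefficients in $[0,1]$. They vanish unless $4\cdot2^{-i'}<|\zeta-a|<6\cdot2^{-i}$, and such nodes are free. Hence $w_jc(k_{i',a})\ge\eta/4$, and
$$v_i(a)\ge\sum_{i'=i}^{j+s}w_{i'}c(k_{i',a})\ge(s-l)\eta/8.$$
This contradicts the choice of $s$. ∎

*Proof (of Theorem 1(a)).* Let $|X|\le n$ and fix $M\ge1$. Call a half-open dyadic cube *heavy* if it contains more than $M$ sample points. Form $Y$ by taking one sample point from each minimal heavy cube. These cubes are disjoint, so $|Y|\le n/M$. Every heavy cube meets $Y$.

Apply Lemma 4 with $M(2^{s+4}+1)^d$ in place of $M$, and let $(j,z)$ be charged with $j\ge J$. By the pigeonhole principle, for every $a$ the set $G$ meets a heavy cube of side $2^{-j-s-1}$. Taking $a=z$ gives a point $x\in Y$ within $5\cdot2^{-j}$ of $z$. Taking $a=x$ gives another such point $x'$, with
$$2^{-j-s-1}\le\rho:=|x-x'|\le10\cdot2^{-j}.$$

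List $Y$ once and for all so that each point is farthest from its predecessors (Gonzalez 1985), and let $r(\cdot)$ denote that distance. Let $x''$ be the point whose insertion first brings both $x$ and $x'$ within $\rho/3$ of the list. No single point does this for both. So just before the insertion, exactly one of them was within $\rho/3$ of the list. It follows that
$$\rho/3<r(x'')\le5\rho/3,\qquad |x''-z|\le9\cdot2^{-j}.$$
Thus $x''$ determines $(j,z)$ up to a number of choices depending only on $d$.

By Lemma 2, at most $C(d)\,n/M$ grid features of level at least $\max(J,2H)$ can win. The number at lower levels does not depend on $n$. Hence $\limsup E(n)/n\le C(d)/M$ for every $M$. We have counted all winners, so the last assertion of the theorem follows from Proposition 1. ∎

## 4 Impossibility of n + O(1) candidates

**Theorem 2.** *If $d\ge2$, then $E(n)\to\infty$ for every feature space.*

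For a fixed finite list of features there is a classical obstruction, obtained by exchanging points (Mairhuber 1956; Cohen and Handel 1978). Theorem 1 escapes it by letting the features move with the data. We first extend the obstruction to lists that change with the sample in a discrete way. We then show that bounded excess rules out continuous motion.

### 4.1 A topological bound

Let $\mathcal T$ be a compact family of $n$-point samples. The spaces $\mathbb R^T$, $T\in\mathcal T$, form a vector bundle $\xi$. We call $\mathcal D$ *finitely labelled over* $\mathcal T$ if, for every $\varepsilon>0$, there are pairwise disjoint closed sets $\pm\mathcal L_1,\dots,\pm\mathcal L_p\subset\mathcal D$ of diameter at most $\varepsilon$ whose union contains a winner of every non-zero $c\in\mathbb R^T$, $T\in\mathcal T$.

**Lemma 5.** *If $\mathcal D$ is finitely labelled over $\mathcal T$ and $N(T)\le N$ on $\mathcal T$, then $\xi$ embeds in the trivial bundle of rank $N$.*

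*Proof.* Give the fibers their Euclidean norms. By compactness, $m(c)\ge m_0>0$ for unit $c$. Take labels with $\varepsilon\sqrt n\le m_0/2$, and representatives $\psi_l\in\mathcal L_l$. Take $\rho>0$ with $\rho\|\psi|_T\|_2<m_0/2$ for all $\psi$ and $T$.

Let $\pi_l(T)$ be the normalized measure of the unit vectors of $\mathbb R^T$ having a winner in $\mathcal L_l$. This is a closed condition on $(T,c)$, so $\pi_l$ is upper semicontinuous. If $\pi_l(T)>0$, then $\mathcal L_l$ meets $\pm A$ for any candidate set $A$. So at most $N$ of the numbers $\pi_l(T)$ are positive.

Choose $\delta>0$ so that spherical caps of radius $\rho$ have measure greater than $2p\delta$. Each unit $c\in\mathbb R^T$ is then within $\rho$ of a unit vector won by a member of $\pm\mathcal L_l$, for some $l$ with $\pi_l(T)\ge\delta$. For this $l$, our choices of $\varepsilon$ and $\rho$ give $c(\psi_l)\ne0$.

No sample lies in more than $N$ of the compact sets $\{\pi_l\ge\delta\}$, and the same holds for small neighborhoods of these sets. So there are continuous functions $\chi_l$, positive on $\{\pi_l\ge\delta\}$, at most $N$ of which are non-zero at any sample. Choose $g_1,\dots,g_p\in\mathbb R^N$ with every subfamily of size at most $N$ independent. The bundle map
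$$c\mapsto\sum_l\chi_l(T)\,c(\psi_l)\,g_l$$
is injective on each fiber. ∎

Fix $q$ disjoint Euclidean spheres in $Q$, and let $\mathcal T_q\cong(\mathbb{RP}^{d-1})^q$ consist of the samples made of one antipodal pair from each.

**Corollary 1.** *If $\mathcal D$ is finitely labelled over $\mathcal T_q$, then $N(2q)\ge(d+1)q$.*

*Proof.* Splitting functions on each pair into even and odd parts writes $\xi$ as a sum of $q$ trivial and $q$ tautological line bundles. Its Stiefel–Whitney class is $\prod_i(1+t_i)$, where $t_i$ generates the mod 2 cohomology of the $i$th factor (Milnor and Stasheff 1974). A complement of $\xi$ in a trivial bundle therefore has class $\prod_i(1+t_i+\dots+t_i^{d-1})$. This is non-zero in degree $(d-1)q$, so the complement has at least that rank. ∎

### 4.2 Saturated samples

Suppose that $E(n)$ is bounded. Restricting the features to a two-dimensional face, we may take $d=2$, and we use only samples in the open square. Each $K_X$ is a symmetric polytope, and
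$$e(X)=\tfrac12\#\{\text{vertices of }K_X\}-|X|$$
is a bounded non-negative integer. We need two elementary facts.

- If $X\subset X'$, every vertex of $K_X$ *lifts* to a vertex of $K_{X'}$, because its preimage is a face. If the lift is unique, all features above that vertex agree on $X'$.
- After a small displacement of the points of $X$, there is a vertex near each old vertex. To find it, maximize a functional that exposes the old one.

Choose a sample $S_0$ minimizing $\max_{X\supset S_0}e(X)$, and call this value $e^*$. A sample $X\supset S_0$ is *saturated* if $e(X)=e^*$. By minimality, every sample lies in a saturated one. If the points of a saturated sample outside $S_0$ move slightly, the number of vertices can neither fall nor rise. So the sample stays saturated and its vertices move continuously.

**Lemma 6.** *Let $S\supset S_0$, and let $W$ be an open square disjoint from $S$ such that $S\cup\{x\}$ is saturated for all $x\in W$. If $u(x)$ is a vertex of $K_{S\cup\{x\}}$ depending continuously on $x\in W$, then its restriction to $S$ is constant.*

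We defer the proof to Appendix A.

*Proof (of Theorem 2).* The function $E$ is non-decreasing, so suppose it is bounded. Take $q>\sup_nE(n)$ and choose $q$ disjoint circles avoiding $S_0$. By Corollary 1, it suffices to show that $\mathcal D$ is finitely labelled over $\mathcal T_q$.

By equicontinuity, there is a sample $S\supset S_0$ avoiding the circles such that members of $\mathcal D\cup\{0\}$ which agree on $S$ are within $\varepsilon$ of each other.

Given $T\in\mathcal T_q$, extend $S\cup T$ to a saturated sample, and let the points of $T$ range over small squares. By Lemma 6, applied to one point at a time, the restrictions of the vertices to $S$ stay constant. By lifting and compactness, the vertices of all the polytopes $K_{S\cup T}$, $T\in\mathcal T_q$, have only finitely many restrictions $h\in\mathbb R^S$.

The corresponding sets $\{\psi:\psi|_S=h\}$ are closed, disjoint and of diameter at most $\varepsilon$. Their union contains a winner of every $c\in\mathbb R^T$. Winners of unit vectors have norms bounded away from zero, so for small $\varepsilon$ we may discard $h=0$. The remaining sets come in opposite pairs, as required. ∎

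## 5 Example: countable feature spaces

The measure formulation (1) was introduced to cover non-countable feature spaces. These turn out to have strictly better reductions than countable ones. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

**Theorem 3.** *Let $d\ge2$ and let $\mathcal D$ be countable. Then $N(n)\ge2n-\alpha(n)$ for all $n$, and $N(n)\ge(d+1)n/2$ for even $n$. For $d=2$, some countable feature space has $N(n)\le2n-1$.*

*Proof.* Over a compact family of samples, all winners of non-zero vectors lie in a set $\{\psi:\|\psi\|_\infty\ge\delta\}$ with $\delta>0$. Modulo sign this is a countable compact metric space, so it splits into finitely many closed sets of arbitrarily small diameter. Each small set lifts to an opposite pair. Hence $\mathcal D$ is finitely labelled, and Corollary 1 gives the bound for even $n$.

Cohen and Handel (1978) proved that over the space of $n$-point subsets of the plane, the inverse Stiefel–Whitney class of $\xi$ is non-zero in degree $n-\alpha(n)$. It remains non-zero on the compact support of some cycle. Lemma 5, applied in a planar section of $Q$, gives $N(n)\ge2n-\alpha(n)$.

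For the example, place the square in the complex unit disc. Take the features $0$, $\pm a_j\operatorname{Re}z^j$ and $\pm a_j\operatorname{Im}z^j$, where $a_0=1$ and $a_j=3^{-j-1}a_{j-1}$. They interpolate, by Lagrange's formula. Let $j\ge n$. By Newton's formula, $z^j$ agrees on any $n$ points with a polynomial of degree below $n$ whose coefficients have total modulus at most $\sum_i\binom ji2^i=3^j$. The columns of degree $j$ are thus combinations of those of degree below $n$, with ℓ₁ norm at most $\sqrt2\,3^ja_j/a_{n-1}<1$. They never win, which leaves $2n-1$ candidates. ∎

## 6 Discussion

We have determined the best possible number of candidate features per observation. Asymptotically it is one in every dimension, as for ℓ₂ regularization. The dimension shows itself in the excess, which can vanish on the line and must diverge in the plane. Several questions remain.

The first is quantitative. Theorem 1(b) excludes a universal divergent lower bound on $E(n)$ valid for all large $n$. We do not know whether one feature space can have $E(n)=O(n^{1-\varepsilon})$. Our constants are enormous, so the construction establishes a possibility and is not a practical method.

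The second concerns smoothness. The point features of Theorem 1(a) are not Hölder continuous. We do not know whether Lipschitz features allow $n+o(n)$ when $d\ge2$.

The third concerns ties. Distinct features sharing a vertex column are counted separately in Definition 1, since each occurs in a solution. This makes Theorem 1 stronger, but it is used in Lemma 5. We have not proved Theorems 2 and 3 for the smaller count that keeps one feature per vertex.

## A Proofs of the cluster and rigidity lemmas

We first prove the estimate behind the construction, and then the lemma behind the lower bound.

*Proof (of Lemma 3).* Since $R_{i+1}\ge\frac34R_i$, Lemma 1(iii) shows that
$$2^{-i}v_i(a)/R_i\ \text{ is non-increasing in }i.\tag{4}$$
Call a non-empty $Y\subset X$ an *$i$-cluster* if its diameter is at most $3\cdot2^{-i}$ and its distance from $X\setminus Y$ is at least $6\cdot2^{-i}$. For $a\in Y$ we then have $c(k_{i,a})=c_Y:=\sum_{x\in Y}c_x$.

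Given at most $M$ points, call a level $i$ *good* if none of their distances lies in $(3\cdot2^{-i},12\cdot2^{-i})$. Each distance spoils at most two levels, so any $M^2$ consecutive levels include a good one. At a good level, being within $3\cdot2^{-i}$ is an equivalence relation, and its classes are at least $12\cdot2^{-i}$ apart.

We claim that there are constants $A_M\ge1$ such that
$$\sum_{x\in Y}c_xf(x)\le A_M\,v_i(a)/R_i\tag{5}$$
whenever $Y$ is an $i$-cluster of at most $M$ points, $a\in Y$, and $f:Y\to[0,1]$ is $2^i$-Lipschitz. A single point remains a cluster at all finer levels, so $0\le v_\infty(a)=v_i(a)-c_aR_i$. This gives $A_1=1$.

For larger $Y$, let $l>i$ be the first level with $\operatorname{diam}Y>3\cdot2^{-l}$. Then $\operatorname{diam}Y\le6\cdot2^{-l}$. At a good level in $[l,l+M^2)$, the set $Y$ splits into smaller clusters. Induction, (4) and Lemma 1(i) give
$$\sum_{x\in Y}c_xg(x)\le A\,v_l(a)/R_l,\qquad A=M2^{M^2}e^6A_{M-1},\tag{6}$$
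for every $2^l$-Lipschitz $g:Y\to[0,1]$. Take $g=1$ and substitute $v_l(a)=v_i(a)-c_Y(R_i-R_l)$. As $A\ge1$, this yields $c_Y\le Av_i(a)/R_i$. Next take $g=2^{l-i}(f-\min f)/6$. By (6) and (4),
$$\sum_{x\in Y}c_xf(x)\le(\min f)\,c_Y+6A\,2^{i-l}v_l(a)/R_l\le7A\,v_i(a)/R_i .$$
This proves (5).

Finally, choose a good level $i\in[j+4,j+4+M^2)$ for $X\cap B(z,2^{1-j})$. The classes that meet the support of $b_{j,z}$ are at least $13\cdot2^{-j-4}$ from the complement of that ball, so they are $i$-clusters. Apply (5) to each of them with $f=b_{j,z}/d$, and use (4) and Lemma 1(i). ∎

The next proof uses a Markov chain obtained by sweeping, the classical link between maximum principles and probability (see Dellacherie et al. 2014).

*Proof (of Lemma 6).* Suppose the coordinate $\tau(x)$ of $u(x)$ at some $o\in S$ is not constant. It takes only countably many values at points of local constancy. So there is $x_0$ with $\tau(x_0)\ne0$ near which $\tau$ is not constant.

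For each $x$ fix a feature $\psi_x$ with column $u(x)$. Take a functional exposing $u(x_0)$, and let $c_x$ have the same coefficients, with $x$ in place of $x_0$. Put $\Delta_x(\psi)=m(c_x)-c_x(\psi)\ge0$. By equicontinuity,
$$\Delta_{x'}(\psi_x)\to0\quad\text{uniformly as }|x-x'|\to0.\tag{7}$$
Choose a closed square $U$ centered at $x_0$ so small that, for $x,x'\in U$, the sign of $\tau(x)$ is constant, $c_x$ exposes $u(x)$, and $c_{x'}(\psi_x)\ge0$.

*Step 1: the vertices are exhausted.* Let $X_0=S\cup\{x_0\}$, and let $A=-A$ contain one feature for each vertex of $K_{X_0}$. Put
$$U'=\{x\in U:\tau(x)\ne\psi(o)\text{ for all }\psi\in A\}.$$
Call a finite $Y\subset U'$ *spread* if $\tau$ is injective on it. For such $Y$, lift to $K_{X_0\cup Y}$ the vertices of $K_{X_0}$ and the vertices $\pm u(x)$, $x\in Y$. The coordinate at $o$ distinguishes the latter lifts from each other and from the former. This gives $|A|+2|Y|$ vertices, which is the most that saturation of $X_0$ allows. So these lifts are unique, and
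$$K_{X_0\cup Y}\text{ is the convex hull of the columns of }A\cup\{\pm\psi_x:x\in Y\}.\tag{8}$$

*Step 2: planar images are null.* Fix $z\in U'$. On $U_z=\{x\in U':\tau(x)\ne\tau(z)\}$ define
$$G_z(x)=(\psi_x(o),\psi_x(z))=(\tau(x),\psi_x(z)).$$
This map is continuous. Indeed, any limit of $\psi_{x'}$ as $x'\to x$ has column $u(x)$, so it agrees with $\psi_x$ at $z$ by uniqueness of the lift.

We show that $G_z(U_z)$ has area zero. Call the features in $A\cup\{\pm\psi_z\}\cup\{-\psi_x:x\in U\}$ *absorbing*, and fix $x_1\in U_z$. No member of the finite set $A\cup\{\pm\psi_z\}$ takes the value $\tau(x_1)$ at $o$, so none wins $c_{x_1}$. Also $\Delta_{x'}(-\psi_x)\ge m(c_{x'})$. Hence there are $\gamma>0$ and a neighborhood $O$ of $x_1$ in $U_z$ such that $\Delta_{x'}\ge\gamma$ on absorbing features for all $x'\in O$. By (7) we may shrink $O$ so that $\Delta_{x'}(\psi_x)\le\gamma/2$ for $x,x'\in O$.

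For $r>0$, let $Y\subset O$ be a maximal spread set whose images under $G_z$ are $r$-separated. Then $G_z(O)$ is covered by $|Y|$ discs of radius $r$ and finitely many lines. It suffices to prove $r^2|Y|\to0$.

Define a Markov chain on features, started at any $\psi_x$ with $x\in Y$. By (8), the restriction of $\psi_x$ to $X_0\cup\{z\}\cup(Y\setminus\{x\})$ is a convex combination of absorbing features and of the $\psi_{x'}$, $x'\in Y\setminus\{x\}$. Use these coefficients as the transition probabilities from $\psi_x$, and stop at absorbing features.

The values at $o$ and $z$ form a bounded planar martingale. Each non-absorbing step moves it by at least $r$. By orthogonality of increments, the expected lifetime is at most $1+C/r^2$, where $C$ depends only on $\mathcal D$.

For $x'\in Y$, the quantity $\Delta_{x'}$ is a non-negative bounded martingale until the chain reaches $\psi_{x'}$. So the probability of being absorbed first, starting from $\psi_x$, is at most $\Delta_{x'}(\psi_x)/\gamma$. In particular every $\psi_{x'}$ is visited with probability at least $1/2$.

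Fix $\varepsilon>0$. By (7), all but $C_\varepsilon$ points of $Y$ have another point of $Y$ so close that this failure probability is at most $\varepsilon$ in both directions. Here $C_\varepsilon$ does not depend on $r$. The chain returns to such a state with probability at least $1-2\varepsilon$, so it visits it at least $1/(4\varepsilon)$ times in expectation. Therefore
$$|Y|-C_\varepsilon\le4\varepsilon\,(1+C/r^2).$$
Letting $r\to0$ and then $\varepsilon\to0$ shows that $G_z(O)$ is null. Countably many such neighborhoods cover $U_z$.

*Step 3: interpolation fails on a level set.* Let $z_1,z_2,\dots$ be dense in $U'$. By Step 2 and Fubini's theorem, we can choose $t$ in the interior of $\tau(U)$ such that:

- $t$ differs from every $\psi(o)$ with $\psi\in A$, and from every $\tau(z_l)$;
- $\tau|_U$ is not locally constant at any point where it equals $t$;
- for each $l$, the set $\{\psi_x(z_l):x\in U,\ \tau(x)=t\}$ has length zero.

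The level set $\{\tau=t\}$ separates the square $U$. A totally disconnected compact set cannot do this (Hurewicz and Wallman 1941, Chapter IV), so the level set contains an infinite connected set $\Gamma$. On $\Gamma$, each function $x\mapsto\psi_x(z_l)$ is continuous with null image, and hence constant. Thus all $\psi_x$, $x\in\Gamma$, agree on $U'$ with one function $f$.

Any finite $Y\subset\Gamma$ is a limit of spread sets, by the second property of $t$. The features attached to those sets converge to $f$ uniformly on $U'$, by continuity of the maps $G_{z_l}$ and compactness of $\mathcal D$. Passing to the limit in (8), all columns on $Y$ lie in the span of the restrictions of $A\cup\{f\}$. For $|Y|>|A|+1$ they do not span $\mathbb R^Y$, a contradiction. ∎
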